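# Best-Improvement Local Search for Min-Sum Submodular Cover Can Need Ω(n log n) Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case number of rounds that best-improvement local search needs for Pipelined Set Cover and for its second-order supermodular generalization. Hellerstein, Lidbetter and Witter [ISAAC, 2022] showed that the non-decreasing cost order is an $n$-approximation, and that $O(n\log(n/\epsilon))$ rounds turn it into a $(4+\epsilon)$-approximation. We show that this bound is tight for every fixed $\epsilon$. For every fixed $\gamma>0$, we construct polynomial-size instances of Pipelined Set Cover on which the algorithm, started from that order, is still a factor $n^{1-\gamma}$ from optimal after $\Omega(n\log n)$ rounds, however ties are broken. We also show that $\Omega(n\log d)$ rounds can be needed from a $d$-approximate start, for all sufficiently large $d\le n$. Unequal costs are essential: with unit costs, $3n$ rounds give a constant approximation from any start, for every monotone submodular utility.

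## 1 Introduction

An instance of Min-Sum Submodular Cover consists of $n$ elements with positive costs and a normalized monotone submodular utility function $u$. The goal is to find a permutation $\pi$ that minimizes

$$\Phi(\pi)=\sum_{i=1}^n c(S_i)\,\bigl(u(S_i)-u(S_{i-1})\bigr),$$

where $S_i$ consists of the first $i$ elements of $\pi$ and $c(S_i)$ is their total cost. We write OPT for the minimum. When $u$ is a coverage function, the problem is called Pipelined Set Cover [7]. The greedy algorithm is a 4-approximation [2, 10], and no smaller constant is possible in polynomial time unless P = NP [2].

This paper concerns the following local search algorithm. A *move* takes one element out of the permutation and reinserts it elsewhere, producing a *neighbor*. In each *round* the algorithm passes to a neighbor of smallest objective value. It stops when no neighbor is an improvement.

Munagala, Babu, Motwani and Widom [7] analyzed this algorithm for Pipelined Set Cover. Hellerstein, Lidbetter and Witter [4] extended the analysis to submodular utilities that are second-order supermodular, a class that includes coverage functions [6]. They proved that $O(n\log(d/\epsilon))$ rounds lead from a $d$-approximation to a $(4+\epsilon)$-approximation, and that ordering by non-decreasing cost gives $d\le n$. A round examines $\Theta(n^2)$ neighbors, so their running time is $O(n^3\log(n/\epsilon))$.

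The logarithm arises because each round is only guaranteed to remove a $1/(2n)$ fraction of the excess over $4\,\mathrm{OPT}$. One might suspect that this is an artifact of the proof, since any two permutations are fewer than $n$ moves apart. For the bound to be tight, a typical element must be moved $\Omega(\log n)$ times by best moves while the solution remains poor.

Lower bounds for local search usually concern the time needed to reach an exact local optimum [3, 8]. They do not address this question, because a long run may consist entirely of good approximations. Closer in spirit is the work of Deza, Pokutta and Pournin [1] on worst-case instances for geometric scaling, which concerns a different algorithm. We know of no earlier superlinear lower bound on the number of rounds that the present algorithm needs to reach a constant approximation.

**Our Contributions.** We prove that the logarithm is necessary, already for Pipelined Set Cover with polynomially many ground elements and polynomially bounded integer costs. Starting from the non-decreasing cost order, $\Omega(n\log n)$ rounds can be needed even to reach ratio $n^{1-\gamma}$ (Theorem 1). Together with [4], this shows that the worst-case number of rounds to reach ratio $4+\epsilon$ from that order is $\Theta(n\log n)$ whenever $n^{-O(1)}\le\epsilon\le1$. The dependence on $d$ is also tight for $d\le n$ (Theorem 2). With unit costs, in contrast, the factor $\log n$ disappears (Theorem 3).

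The lower bounds are for the best-improvement rule. We make no claim about other pivot rules, about random starts, or about the term $\log(1/\epsilon)$ on its own.

## 2 Preliminaries

We call the objects being ordered *elements* and the ground elements *points*. A point is identified with the set of elements that cover it. An element that covers no point is *idle*. Points have positive weights. For a set $L$ of elements, $u(L)$ is the weight of the points that meet $L$, and $R(L)$ is the weight of the remaining points. We write $u(e|L)=u(L\cup\{e\})-u(L)$.

Think of the elements as being processed in order, with $e$ taking time $c(e)$. The *cover time* of a point is the time at which its first element is completed, and its *contribution* is its weight times its cover time. Then $\Phi(\pi)$ is the sum of all contributions, and also

$$\Phi(\pi)=\sum_{i=1}^n c(\pi(i))\,R(S_{i-1}). \tag{1}$$

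The *gain* of a move is the resulting decrease in $\Phi$. The gain *on* a set of points is the decrease in their contribution. We use two observations throughout.

First, suppose $e$ passes forward over its predecessor $e'$, and $L$ is the set in front of both. By (1), the gain is

$$c(e')\,u(e|L)-c(e)\,u(e'|L). \tag{2}$$

Every move is a sequence of such exchanges or of their inverses.

Second, moving $e$ changes the cover time of a point not containing $e$ by at most $c(e)$. That cover time can decrease only if $e$ was processed before the point was covered.

All weights and costs below are rational, with numerators and a common denominator bounded by a polynomial in $n$. Scaling, and replacing each point by copies, therefore gives an unweighted instance of polynomial size with integer costs.

## 3 The Number of Rounds of Local Search

We prove the following results. Each holds for every way of breaking ties.

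**Theorem 1.** *For every $\gamma\in(0,1)$ there is an $\alpha>0$ such that, for all sufficiently large $n$, some instance of Pipelined Set Cover with $n$ elements has the following property. Started from any non-decreasing cost order, local search runs for at least $\alpha n\log n$ rounds, and during these rounds its objective value is at least $n^{1-\gamma}\,\mathrm{OPT}$. The number of points and the integer costs are $n^{O(1)}$, with the exponent depending on $\gamma$.*

**Theorem 2.** *There are constants $\alpha>0$ and $d_0$ such that, for all $n\ge d\ge d_0$, some instance of Pipelined Set Cover with $n$ elements has a $d$-approximate permutation from which local search is still at least a factor $d^{\alpha}$ from optimal after $\alpha n\log d$ rounds.*

**Theorem 3.** *Let $u$ be monotone and submodular, and let all costs be 1. From any start, the permutation held after $t\ge1$ rounds, or returned earlier, is a $\max\{43,\,114n/t\}$-approximation.*

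Under the hypotheses of [4], Theorem 3 implies that $O(n\log(1/\epsilon))$ rounds give a $(4+\epsilon)$-approximation for unit costs and $\epsilon\le 1/2$.

The lower bounds use $\Theta(\log n)$ stages. In each stage, $\Theta(n)$ cheap elements move to the front one at a time, and the objective falls by only a constant factor. The difficulty is to use these elements again, since they are too cheap for a backward move ever to be the best move. We therefore arrange for a short sequence of increasingly expensive elements, the *track*, to jump over them. This carries them to the back as a side effect.

Section 3.1 builds the track and Section 3.2 builds the stages. Section 3.3 shows how the required starting position arises from the non-decreasing cost order.

### 3.1 The track

We start from an instance with many optimal orders, which we identify using Smith's rule [9]. We then perturb it so that local search follows one prescribed path among these orders. Guiding a search by rewards that increase along a path is a familiar device, for example from long path problems [5].

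Fix a power of two $\lambda\ge4$, let $\Lambda=\lambda^4/4$, and let $b$ be a large integer. For $0\le j\le 2b$, *block* $G_j$ consists of five elements $1_j,\dots,5_j$, each of cost $c_j$, where

$$c_j=2^j\Lambda^{\min(j,b)},\qquad w_j=c_j\lambda^{-4j},\qquad v_j=c_jw_j=\Lambda^{\min(j,\,2b-j)} .$$

Both $c_{j+1}/c_j$ and $w_j/w_{j+1}$ lie in $\{2,2\Lambda\}$. Also $c_0=w_0=1$, every $v_j\ge1$, and $\sum_j v_j=\Theta(\Lambda^b)$. Hidden constants in this subsection do not depend on $b$.

For $b\le\ell<2b$, the *track of length $\ell$* is an instance on $G_0\cup\dots\cup G_\ell$. Before the perturbation, each nonempty $I\subseteq G_j$ is a point of weight $w_j(\lambda-1)^{|I|-1}$. Hence the $i$th element of $G_j$ to be processed newly covers weight $\lambda^{5-i}w_j$. Its *density*, meaning this weight divided by its cost, is $\lambda^{5-i-4j}$. In particular, the last element of $G_j$ and the first element of $G_{j+1}$ have the same density.

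Call an order *flat* if these densities are non-increasing. A flat order lists the blocks one after another, except that for some values of $j$ the last element of $G_j$ is exchanged with the first element of $G_{j+1}$. We call such an exchange an *overlap at $j$*. It is a *link* if the two elements are $1_j$ and $1_{j+1}$.

Let $Z$ be an integer that is large in terms of $\lambda$. Define $\phi_j$ on the subsets of $G_j$ by the following table, in which subscripts are omitted.

| Sets | Values of $\phi_j$ |
|---|---|
| $1,\ 2,\ 3,\ 4,\ 5$ | $1,\ 2,\ 3,\ 4,\ 2$, except that $\phi_0(5)=0$ |
| $15,\ 12,\ 23,\ 34,\ 45$ | $Z,\ 2Z,\ 3Z,\ 4Z,\ 5Z$ |
| $135,\ 245,\ 145$ | $1,\ Z^2,\ Z^4$ |
| $1245,\ 1345$ | $-2,\ -Z^5$ |
| other sets of size four | $-1$ |
| all remaining sets | $0$ |

We perturb the instance by subtracting $\eta\Psi(L)$ from $R(L)$, where $\eta$ is a sufficiently small constant power of two and

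$$\Psi(L)=\sum_{j\le\ell}w_j\,\phi_j(L\cap G_j)+Z^3\sum_{j<\ell}w_j\,[\,1_j\notin L,\ 1_{j+1}\in L\,].$$

The result is again a coverage instance. Indeed, $\phi_j(G_j)=0$, so by Möbius inversion $\phi_j$ is an integer combination of the indicators $[L\cap I=\emptyset]$ with $\emptyset\ne I\subseteq G_j$. The second sum transfers weight $\eta Z^3w_j$ from the point $\{1_j\}$ to a new point $\{1_j,1_{j+1}\}$. For small $\eta$, all weights stay positive.

Let $F$ be the objective function of the perturbed track. On flat orders, $F=\Theta(\Lambda^b)$.

Each block will pass through the orders

$$\sigma_0,\dots,\sigma_7=51324,\ 15324,\ 21534,\ 32154,\ 43215,\ 45321,\ 45231,\ 45123 .$$

For an order $\sigma$ of $G_j$, let $r_j(\sigma)$ be the sum of $\phi_j$ over its prefixes. The following finite check is carried out in Appendix A.1.

**Fact 4.** *Among $\sigma_i$ and its neighbors, $r_j$ has a unique maximizer. It is $\sigma_{i+1}$ if $1\le i\le6$ or $i=j=0$. Otherwise it is $\sigma_i$ itself.*

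We now define flat orders $\tau_0,\dots,\tau_T$ of the track. In $\tau_0$, every block has order $\sigma_0$ and there are no overlaps. The first step takes $G_0$ to $\sigma_1$. Then, for $j=0,\dots,\ell$ in turn:

1. Four forward moves take $G_j$ through $\sigma_2,\dots,\sigma_5$.
2. If $j<\ell$, the element $1_{j+1}$ moves directly in front of $1_j$. This creates a link and takes $G_{j+1}$ to $\sigma_1$.
3. The block $G_j$ passes to $\sigma_6$.
4. The element $1_j$ moves forward, taking $G_j$ to $\sigma_7$ and removing the link.

The purpose of this sequence is to carry along whatever is stored behind $1_j$. With a bar marking that position and primes marking $G_{j+1}$, the steps are

$$1|5324\to21|534\to321|54\to4321|5\to45321|\to4532\,1'1|\to4523\,1'1|\to45123\,1'|5'3'2'4'. \tag{3}$$

Let $\tau'$ be a neighbor of a flat order $\tau$. Their *segment* runs from the first to the last position at which they differ. If $G_i$ and $G_j$ are the lowest and highest blocks that meet the segment, the *size* of the move is $\|\tau'\|=w_ic_j\ge1$. We set $\|\tau\|=0$. Note that the segment has cost $O(c_j)$, and that the points not covered before the segment have total weight $O(w_i)$.

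**Lemma 5.** *There is a constant $\kappa>0$ with the following property. Put $\tau_{T+1}=\tau_T$. Let $0\le t\le T$, and let $\tau'\ne\tau_{t+1}$ be either $\tau_t$ or a neighbor of $\tau_t$. Then, with sizes measured from $\tau_t$,*

$$F(\tau')-F(\tau_{t+1})\ge\kappa\,\bigl(\|\tau'\|+\|\tau_{t+1}\|\bigr).$$

*Proof.* **Neighbors that are not flat.** Consider first the unperturbed objective. It exceeds its minimum by $\sum cc'|\rho-\rho'|$. Here the sum is over pairs of positions whose densities $\rho,\rho'$ are in increasing order, and $c,c'$ are the corresponding costs.

Suppose $\tau'$ is not flat and has size $w_ic_j$. Then such a pair exists inside the segment. If $j-i\le3$, any such pair contributes $\Omega(w_ic_j)$. If $j-i\ge4$, note that the move reverses the first and last elements of the segment. They lie in blocks $i'\le i+1$ and $j'\ge j-1$, so they contribute at least $w_{i'}c_{j'}/2=\Omega(w_ic_j)$.

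The perturbation changes the gain by only $O(\eta w_ic_j)$. So for small $\eta$,

$$F(\tau')-F(\tau_t)=\Omega(\|\tau'\|).$$

**Flat neighbors.** By (1), on flat orders $F$ is a constant minus $\eta$ times a *score*. Block $G_j$ with order $\sigma$ adds $v_jr_j(\sigma)$ to the score. An overlap at $j$, between $e\in G_j$ and $e'\in G_{j+1}$, adds

$$c_{j+1}w_j\,\phi_j(G_j\setminus\{e\})+c_jw_{j+1}\,\phi_{j+1}(\{e'\})+Z^3v_j\,[\text{the overlap is a link}].$$

Since $c_{j+1}w_j=\lambda^4c_jw_{j+1}$, this is negative unless the overlap is a link. A link adds $(Z^3-O(\Lambda))v_j$.

A move of an element of $G_j$ affects only the order of $G_j$ and the overlaps at $j-1$ and $j$. There are just two ways to create a link at $j$: moving $1_{j+1}$ while $1_j$ is last in its block, or moving $1_j$ while $1_{j+1}$ is first in its block.

Let $G_j$ be the block in progress. We check that $\tau_{t+1}$ has the strictly largest score.

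- *There is no link, and Step 2 is not due.* A link can be created only when $j\ge1$ and $G_j$ has order $\sigma_1$, by moving $1_{j-1}$ to the end of its block. That loses $(Z^4-O(Z^3))v_{j-1}$. Fact 4 decides all other moves.
- *Step 2 is due.* The prescribed move is the only one that creates a link, and it adds $(Z^3-O(\Lambda))v_j$. By Fact 4, any other move adds $O(Z^2)v_j$.
- *Step 3 is due.* No second link can be created. The prescribed move adds $Z^2v_j$, and by Fact 4 it is the best move in $G_j$ that keeps the link. A move in $G_j$ that removes the link loses. A move in $G_{j+1}$ adds $O(Z)v_{j+1}=O(\Lambda Z)v_j$.
- *Step 4 is due.* The prescribed move adds $(Z^4-O(Z^3))v_j$. Any competitor must also create the prefix $145$ in $G_j$, and must therefore also remove the link. Fact 4 decides among these moves.

In every case, moving an element outside $G_j\cup G_{j+1}$ strictly lowers the score. At $\tau_T$, every move to a flat order strictly lowers it.

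**Margins.** For a flat neighbor, the ratio of gain to size lies in a finite set that is independent of $b$ and $\ell$. Hence the prescribed move gains $\Omega(\|\tau_{t+1}\|)$, and every strictly losing move loses $\Omega(\|\tau'\|)$. The remaining flat moves are moves in $G_j\cup G_{j+1}$. They have size $\Theta(v_j)$, and their gains are $v_j$ times numbers from a finite set. So they fall short of the prescribed move by $\Omega(v_j)$. ∎

### 3.2 The core instance

**Lemma 6.** *For every $\zeta\in(0,1/2]$ there are constants $\Lambda$ and $\delta$ such that the following holds for all large $b$, with $m=\Lambda^b/\delta$. There is an instance with at most $7m$ elements, and a list $S_0$ of $O(\log m)$ of these elements in non-decreasing cost order, such that:*

*(a) All costs are at least $m^{-1-\zeta}$, and they sum to at most $m^{1+\zeta}$. The total weight is at most $m^\zeta$, and $u(\{e\})\le m^\zeta c(e)$ for every $e$. The elements of $S_0$ cost at least $m^{-\zeta}$ each, and $c(S_0)\ge m^{1-\zeta}$.*

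*(b) Some set of elements of total cost at most 1 covers all points.*

*(c) Add any idle elements, and start from any permutation that begins with $S_0$. Then local search goes through $K-1$ stages of at least $m$ rounds each, where $K=\Theta(\log m)$ and $\delta^{3K}\ge m^{-\zeta/10}$. After $k-1$ stages, $1\le k\le K$, the objective value is $\Theta(\delta^{3k}m)$.*

*Proof.* Choose $\lambda$ so that $\Lambda^\zeta\ge16$. Let $\delta\le1/\Lambda$ be a sufficiently small power of two, and then let $b$ be sufficiently large. Within this proof, hidden constants depend on neither $\delta$ nor $b$. Put $\theta_k=\delta^{3k}$, and let $K$ be the largest integer with $1/\theta_K\le m^{\zeta/10}$. Define

$$D=1/\theta_K,\qquad \omega=D^4,\qquad \beta_k=\delta^2\theta_k/\omega .$$

**Elements.** There are three kinds.

- The blocks $G_0,\dots,G_{2b}$.
- The *helpers*. These are $p_k$ of cost $\beta_k$, for $1\le k\le K+2$, together with $y_k$ of cost $\delta^2+\beta_k$ and $z_k$ of cost $\delta^2+\beta_{k+1}$, for $0\le k\le K$.
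- A set $X=X_0\cup X_1\cup X_2$ of elements of cost $D^{-7}/m$ each. Every $X_i$ is a separate copy of the binary cube with $2m$ vertices, with coordinates numbered $-1,0,1,\dots$

For $1\le k\le K$, let

$$A_k=\{x\in X_{k\bmod3}:x_k=1\},$$

so that $|A_k|=m$. Let $A_0=A_{-1}=\emptyset$.

For $-1\le k\le K$, a *$k$-pair* consists of two vertices of $X_{k\bmod3}$ that have coordinate $k$ equal to 0 and differ in every other coordinate. There are $m/2$ such pairs, and they are disjoint. A $k$-pair misses $A_k$, but it meets every other nonempty $A_l$ with $l\equiv k\pmod 3$.

**Points.** There are two *special* points of weight $\omega$. The point $q_p$ consists of all the $p_k$, and the point $q_y$ consists of all the $y_k$ and $z_k$. The other points form *generations* $1,\dots,K$.

Generation $k$ uses a track of length $2b-k$, with element set $H_k=G_0\cup\dots\cup G_{2b-k}$ and objective $F_k$. The blocks are relabeled from one generation to the next, so that the order $\sigma_7$ of generation $k$ is the order $\sigma_0$ of generation $k+1$.

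Generation $k$ also has *keys*, each with a *share*:

- Each $\{a\}$ with $a\in A_k$ is a key. A quarter of these keys have share $8^i/m$, for each $i=1,2,3,4$.
- The sets $\{y_k,z_k\}$, $\{y_k,p_{k+2}\}$, $\{z_k\}$ and $\{p_{k+2}\}$ are keys, with shares $3/m$, $3/m$, $2/m$ and $1/m$.

A point of generation $k$ is the union of a point of its track, a key, a $k$-pair, a $(k-1)$-pair and a $(k-2)$-pair. There is one point for each such choice. Its weight is $\theta_k(2/m)^3$ times the weight of the track point times the share of the key.

Generation $k$ has total weight $\Theta(\theta_k)$, and the definitions give the following three properties.

- **(G1)** Generation $k$ is completely covered by $A_k\cup\{z_k,p_{k+2}\}$, and also by each $A_l$ with $l>k$.
- **(G2)** No point of generation $k$ meets $A_{k-1}$ or $A_{k-2}$. The only helpers in its points are $y_k,z_k,p_{k+2}$.
- **(G3)** For each track point, a helper or an element of $X$ covers an $O(1/m)$ fraction of the weight of generation $k$ built from that track point.

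Let $S_0=(p_2,p_1,z_0,y_0,G_0,\dots,G_{2b})$, with the blocks in the order $\sigma_0$ of generation 1. Part (a) follows from $D\le m^{\zeta/10}$ and $c_{2b}=4^b\Lambda^b$. In particular, the largest ratio $u(\{e\})/c(e)$ is $O(\delta^{-8}D^9)$. For part (b), take $A_K\cup\{z_K,p_{K+2}\}$.

**The stages.** We show that stage $k$, for $1\le k<K$, starts from a permutation of the form

$$\underbrace{p_{k+1},\,p_k,\,A_{k-1},\,z_{k-1}}_{\text{head}},\ \ \underbrace{y_{k-1},\,p_{k-1},\,A_{k-2},\,z_{k-2}}_{\text{cargo}},\ \ H_k,\ \ G_{2b-k+1},\ \ \dots \tag{4}$$

Here $H_k$ is in the order $\tau_0$ of its track, and nonexistent elements are omitted. Any permutation beginning with $S_0$ has this form with $k=1$.

The stage has two parts. During *transport*, $H_k$ runs through $\tau_0,\dots,\tau_T$. The cargo travels as the bar does in (3), and ends between $H_k$ and $G_{2b-k+1}$. During *loading*, the elements of $A_k$ and then $y_k,z_k,p_{k+2}$ join the head, one per round. The head takes the successive forms

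$$\begin{aligned}
&p_{k+1},\,A',\,p_k,\,A_{k-1},\,z_{k-1}\qquad(A'\subseteq A_k),\\
&p_{k+1},\,A_k,\,y_k,\,p_k,\,A_{k-1},\,z_{k-1},\\
&p_{k+1},\,A_k,\,z_k,\,y_k,\,p_k,\,A_{k-1},\,z_{k-1},\\
&p_{k+2},\,p_{k+1},\,A_k,\,z_k,\,y_k,\,p_k,\,A_{k-1},\,z_{k-1}.
\end{aligned}$$

The last line consists of the head and cargo in (4) for stage $k+1$.

We first give three estimates, valid at every permutation from which a round of stage $k$ is made. The head and cargo together cost $O(\delta^2)$. Call the special points and the generations before $k$ *old*. The head covers all old points.

**(E1)** *No move gains more than $O(\delta^2\theta_k)$ on the old points.*

The point $q_p$ contributes $\omega\beta_{k+1}$. The point $q_y$ is covered by time $\delta^2+O(\beta_k)$, and no permutation covers it before time $\delta^2$. By (G1), the old generations are covered by time $O(\beta_k)$, apart from weight $O(1/m)$ that is covered by time $O(\delta^2)$. The estimate follows from $\omega\beta_k=\delta^2\theta_k$.

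**(E2)** *Moving an element $e\notin H_k$ gains $O(\delta\theta_l)$ on each generation $l\ge k$.*

Suppose $e$ is a helper or lies in $X$. By (G3), the points containing $e$ contribute $O(\theta_l\Lambda^b/m)=O(\delta\theta_l)$. The other points advance by at most $c(e)=O(\delta^2)$. Any other $e$ covers no point of generation $l$ and lies behind $H_k$, so it gains nothing.

**(E3)** *Let $l=k$, or let $l=k+1$ during loading. Let $\rho$ be the total share of the keys of generation $l$ that miss the head. Suppose a move of $e\in H_l$ changes the order of $H_l$ from $\tau$ to $\tau'$, possibly with $\tau'=\tau$. Then its gain on generation $l$ is at most*

$$\theta_l\,\rho\,\bigl(F_l(\tau)-F_l(\tau')\bigr)+O(\delta^2\theta_l).$$

*Its gain on the later generations is $O(\theta_{l+1}(\|\tau'\|+v))$. Here $v=v_j$ if the cargo lies inside $H_l$ directly behind an element of $G_j$, and $v=1$ otherwise.*

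The points of generation $l$ that meet the head contribute $O(\delta^2\theta_l)$. The head meets none of the three families of pairs used by generation $l$. Hence the other points contribute $\theta_l\rho\,(F_l(\tau)+O(\delta^2))$ before the move.

By (G2), every element outside $H_l$ that covers one of these other points lies behind $G_{2b-l+1}$. That block costs more than $e$, so even after the move such an element is completed later than time $c(H_l)$. These points therefore contribute at least $\theta_l\rho F_l(\tau')$ afterwards.

Now consider the later generations. If $\tau'\ne\tau$ has size $w_ic_j$, then only weight $O(\theta_{l+1}w_i)$ is affected, and it advances by $O(c_j)$. If $\tau'=\tau$, a forward move advances points by $O(\delta^2)$. A backward move with $\tau'=\tau$ can help only by passing the cargo inside $H_l$, and then it gains $O(\theta_{l+1}v_j)$. This proves (E3).

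**Transport.** Suppose $H_k$ is in order $\tau_t$ with $t<T$. Here $\rho=\Theta(1)$ and $v=O(\|\tau_{t+1}\|)$. By (E1) and (E3), a move of an element of $H_k$ that produces $\tau'$ gains at most

$$\theta_k\rho\,\bigl(F_k(\tau_t)-F_k(\tau')\bigr)+O(\delta^2\theta_k)\bigl(\|\tau'\|+\|\tau_{t+1}\|\bigr).$$

The prescribed move does not disturb the head. By the same calculation, it gains at least this expression with $\tau'=\tau_{t+1}$ and the error term subtracted.

By Lemma 5, for small $\delta$ the prescribed move beats every move of an element of $H_k$ that produces another order of $H_k$. It also gains $\Omega(\theta_k)$, so by (E1) and (E2) it beats every move of an element outside $H_k$. Thus the best move produces $\tau_{t+1}$.

It remains to locate the moved element relative to the head and cargo. Only the first step and Step 3 are exchanges of adjacent track elements. For Step 3, both descriptions of the exchange give the same permutation. For the first step, moving $5_0$ backward is the same as moving $1_0$ to just behind the cargo. In every other step, the moved element and its gap in the track are determined, and that gap does not contain the cargo. Two questions remain.

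- *Does an element of $G_0$ enter the head?* It does not. By (2), passing $z_{k-1}$ loses at least $\omega$, while passing any part of the head gains $O(\delta^2)$.
- *In the first step, does $1_0$ pass the whole cargo?* It does. Passing $y_{k-1}$ gains $\Omega(\delta^2\theta_k)$. Given the head, the cargo covers only generations after $k$, so passing any part of it loses $O(\theta_{k+1})=O(\delta^3\theta_k)$.

**Loading: which element moves.** We first show that moving an element of $H_k$ gains only $O(\delta^2\theta_k)$. On the old points this is (E1). On generation $k$ it follows from (E3) and Lemma 5 with $t=T$.

On the later generations, only an element of $H_{k+1}$ can gain. Apply (E3) with $l=k+1$ and Lemma 5 with $t=0$. These show that the gain is $O(\theta_{k+1})$, because $F_{k+1}(\tau_0)-F_{k+1}(\tau_1)=O(1)$ and the term $\kappa\|\tau'\|$ absorbs the error.

Next let $F^*=F_k(\tau_T)=\Theta(\delta m)$, and let $\rho$ be as in (E3) with $l=k$. For $e\notin H_k$, let $\mu(e)$ be the share of generation $k$ that $e$ would add to the head. Explicitly:

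- If $e$ is a helper or lies in $A_k$, then $\mu(e)$ is the total share of the keys that contain $e$ and miss the head.
- If $e$ is any other element of $X$, then $\mu(e)\le2\rho/m$.
- Otherwise $\mu(e)=0$.

By (E1), (E2) and the calculation in (E3), any move of $e$ gains at most $\theta_k\mu(e)F^*+O(\delta^2\theta_k)$.

Each prescribed loading move gains at least $\theta_k\mu(e)F^*-O(\delta^2\theta_k)$. To see this, note that inserting an element of $A_k$, or $p_{k+2}$, costs the other points at most $c(e)\cdot O(\omega)=O(\delta^2\theta_k)$. Inserting $y_k$ or $z_k$ delays no old point.

Since $\theta_kF^*/m=\Theta(\delta\theta_k)$, an advantage of $\Omega(1/m)$ in $\mu$ is decisive.

Suppose $A'\ne A_k$, and let $8^i/m$ be the largest share in $A_k\setminus A'$. Then $\rho\le\frac27 8^i+9/m$. So elements of $X\setminus A_k$ have $\mu\le(\frac47 8^i+o(1))/m$, and helpers have $\mu\le6/m$. The best move therefore moves an element of $A_k\setminus A'$.

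Once $A'=A_k$, every element of $X$ has $\mu=O(1/m^2)$. The helpers $y_k,z_k,p_{k+2}$ have $\mu=6/m,\,5/m,\,4/m$, so $y_k$ moves. Then $z_k$ and $p_{k+2}$ have $\mu=2/m$ and $1/m$, so they move in that order.

**Loading: where it lands.** An element $a\in A_k$ has marginal utility $\Omega(\theta_k/m)$ given all other elements of the head, and its marginal utility is always $O(1/m)$. We compare positions using (2).

- *The element $a\in A_k\setminus A'$ lands between $p_{k+1}$ and $p_k$.* Falling behind $p_k$ loses $\Omega(\beta_k\theta_k/m)=\Omega(\delta^2D^{-6}/m)$. As long as $a$ stays in front of $z_{k-1}$, this gains only $O(D^{-7}/m)$. Falling behind $z_{k-1}$ loses $\Omega(\delta^2D^{-1}/m)$ and gains at most $c(a)\cdot O(\omega)=O(D^{-3}/m)$. Passing in front of $p_{k+1}$ loses at least $D^{-3}/m$ and gains $O(D^{-4}/m)$.

- *Each of $y_k$ and $z_k$ lands directly behind $A_k$.* Any later position delays $q_y$ by at least $\beta_k/2$, which loses $\delta^2\theta_k/2$. It advances other points of total weight $O(\theta_k/m+\theta_{k+1})$ by $O(\delta^2)$, which gains less. Passing forward over $a\in A_k$ loses $\Omega(\delta^2D^{-1}/m)$ and gains $O(D^{-3}/m)$. Passing over $p_{k+1}$ loses at least $\delta^2\omega$ and gains $O(\beta_{k+1}\omega)$.

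- *The element $p_{k+2}$ lands first.* Any later position loses at least $\omega\beta_{k+1}/2$ on $q_p$, and gains $O(\omega\beta_{k+2})$.

This establishes (4) for all $k\le K$. Each stage contains the $m$ rounds that load $A_k$.

Finally, consider the objective value at (4). Generation $k$ contributes $\Theta(\theta_k\Lambda^b)$, the later generations contribute $O(\theta_{k+1}\Lambda^b)$, and the old points contribute $O(\omega)$. Since $\Lambda^b=\delta m$ and $\delta$ is a constant, part (c) follows. ∎

### 3.3 Proof of Theorem 1: starting from the non-decreasing cost order

Fix an integer $h\ge13/\gamma$, and apply Lemma 6 with $\zeta=1/h^2$. Put

$$N=\lceil m^\zeta\rceil,\qquad P=N^h .$$

Asymptotic notation now refers to $m\to\infty$ with all constants fixed.

We add elements and points that steer local search to a permutation beginning with $S_0$. The basic step pulls a list $S$ to the front by means of heavy new points. A set $B$ of cheaper elements then covers those points, so that they play no further role.

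Let $S=(s_1,\dots,s_r)$, with $r\le N$, be a list in non-decreasing cost order. Let $B$ be a disjoint set of $N^2$ elements of equal cost. A *layer of weight $Y$* on $(S,B)$ consists of the points $\{s_i,e\}$ for $1\le i\le r$ and $e\in B$. Such a point has weight $\nu_i/N^2$, where

$$\nu_i=(2-i/r)\,Y/r .$$

The total weight of the layer lies between $Y$ and $2Y$.

**Lemma 7.** *Suppose an instance contains such a layer. Suppose its other points miss $B$ and have total weight $W=O(Y/(PN^7))$. Let $\pi$ be a permutation and $\Gamma$ a number such that:*

*(i) The elements in front of all of $S\cup B$ cost at least $\Gamma$ in total. All of $B$ is completed by time $O(\Gamma)$. Each element outside $S$ that precedes an element of $B$ costs $o(\Gamma/r)$.*

*(ii) $c(S)\le\Gamma/N^2$ and $c(B)=o(c(s_1))$.*

*(iii) $\pi$ begins with idle elements of total cost at least $c(S)/P$.*

*(iv) The other points contribute $o(Yc(S)/N^4)$ to $\Phi(\pi)$. Each element covers weight $o(Y/c(B))$ of them per unit of its cost.*

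*Then local search from $\pi$ reaches a permutation consisting of $B$, then $S$, then the remaining elements in their order in $\pi$. From then on $B$ stays in front, and the rest evolves as a run on the instance with $B$ and the layer deleted.*

*Proof.* In the first two parts of the proof, only elements of $S\cup B$ move, and they move forward. So the other points always contribute $o(Yc(S)/N^4)$, and this bounds any gain on them.

**The list moves to the front.** Suppose a sublist $S'\ne S$ has moved to the front, in list order. Moving some $s_i\notin S'$ to its place in that sublist gains at least

$$\nu_i(\Gamma-c(S))-c(s_i)(2Y+W)\ge(1-o(1))\,Y\Gamma/r .$$

Moving an element of $B$ or of $S'$ gains $O(Y\Gamma/N^2)$. By (i), moving an element outside $S\cup B$ gains $o(Y\Gamma/r)$. So the best move moves some $s_i\notin S'$.

We check that $s_i$ lands in its place. For $j<j'$ we have $\nu_j-\nu_{j'}\ge Y/N^2>W$ and $c(s_j)\le c(s_{j'})$. By (2), list order is therefore strictly best among the positions up to the end of $S'$.

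Compare the later positions with the end of $S'$.

- Falling behind some of the initial idle elements strictly loses.
- Falling behind all of them, but behind no element of $(S\setminus S')\cup B$, loses at least $\nu_ic(S)/P$ and gains at most $c(s_i)W$.
- Any still later position loses at least $\nu_i(\Gamma-c(S))$ and gains at most $c(s_i)(2Y+W)$.

Each of these positions is worse.

**The set $B$ moves in front of the list.** Suppose the permutation begins with $B'\subsetneq B$, followed by $S$. Put

$$\Delta=N^{-2}\sum_i\nu_i\,c(\{s_1,\dots,s_i\})\ \ge\ \max\{Yc(s_1)/N^2,\ Yc(S)/N^3\}.$$

Moving $e\in B\setminus B'$ in front of $S$ gains $\Delta-O(Yc(B)/N^2)=(1-o(1))\Delta$. Every move gains $o(\Delta)$ on the other points. On the layer, the competing moves gain as follows.

- An element of $B'$ gains $O(Yc(B)/N^2)=o(\Delta)$.
- An element outside $S\cup B$ gains nothing.
- An element of $S$ gains nothing. Indeed, list order is best within $S$, and passing into $B'$ loses by (2) and (ii). Going beyond the end of $S$ cannot help, because the elements of $B\setminus B'$ are completed after time $\Gamma$.

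So some $e\in B\setminus B'$ moves. It must pass part of $S$ to gain on the layer. It then passes all of $S$, because passing $s_i$ gains at least $c(s_i)\nu_i/N^2-c(e)(\nu_i+W)>0$.

**The set $B$ stays in front.** Consider any permutation that begins with $B$. By symmetry, moves within $B$ gain nothing. Each element of $B$ has density at least $Y/c(B)$. By (ii) and (iv), every other element $e'$ has $u(\{e'\})/c(e')=o(Y/c(B))$. So by (2), entering $B$ is strictly worse than stopping directly behind it.

For the same reason, an element $e\in B$ strictly loses if it leaves $B$ without passing an element of $S$. If it does pass one, all its points are delayed by at least $c(s_1)-c(e)$. This loses $(1-o(1))Yc(s_1)/N^2$ and gains at most $c(e)(2Y+W)$, which is less. Hence all later rounds take place behind $B$. ∎

*Proof of Theorem 1.* We add layers $0,1,\dots,h+2$ to the core instance. Layer $i$ is on $(S_i,B_i)$ and has weight

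$$Y_i=N(PN^7)^{i+1}.$$

For layer 0, the list is the list $S_0$ of Lemma 6, and $B_0$ consists of $N^2$ new elements of cost $N^{-4}$.

For $i\ge1$, put $\Gamma_i=mN^5P^{1-i}$ and add the following new elements:

- a set $J_i$ of $m$ idle elements, each of cost $\Gamma_i/m$;
- the set $B_i$ of $N^2$ elements, each of cost $2\Gamma_i/m$;
- the list $S_i$ of $N$ elements, each of cost $\Gamma_i/N^3$.

There are at most $(h+10)m$ elements so far. Given $n$, choose the largest $b$ for which $(h+10)m\le n$, and pad the instance with idle elements of cost 1. Then $n=\Theta(m)$.

Start from a non-decreasing cost order, and apply Lemma 7 to layers $h+2,h+1,\dots,0$ in turn. Its hypotheses are verified in Appendix A.2. Once a layer $i\ge1$ has been deleted, its list $S_i$ is idle, and it supplies hypothesis (iii) for the next layer.

After layer 0, what remains is a run on the core instance with extra idle elements, starting from a permutation that begins with $S_0$. By Lemma 6(c), this run lasts $\Omega(m\log m)$ rounds with objective value at least $m^{1-\zeta}$. The objective value in the full instance is no smaller.

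To bound OPT, process $B_{h+2},\dots,B_1,B_0$ and then the set from Lemma 6(b). Layer $i\ge1$ contributes

$$O(Y_i\,c(B_i))=O(P^2N^{7i+15}).$$

Layer 0 and the core are covered by time $O(N^7)$, so they contribute $O(PN^{15})$. Therefore

$$\mathrm{OPT}=O(N^{9h+29})=O(m^{12/h}).$$

Since $\zeta+12/h<13/h\le\gamma$, the ratio is at least $n^{1-\gamma}$ for large $n$. ∎

### 3.4 Proof of Theorem 2: dependence on the initial ratio

*Proof.* Take the core instance with $\zeta=1/2$ and with $b$ as large as possible subject to $7m<n$. Add an element $e^*$ of cost $m^{-2}$ that covers one private point of weight $\delta^{3K}m^3$. Pad to $n$ elements with idle elements.

The density of $e^*$ exceeds all other densities. By (2), if it is placed first, then it stays first and does not affect the run. Its point always contributes at least $\delta^{3K}m$, so parts (a) and (b) of Lemma 6 give $\mathrm{OPT}=\Theta(\delta^{3K}m)$.

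By Lemma 6(c), the ratio at the permutation (4) with $k=K-j$ is $\Theta(\delta^{-3j})$. Start from this permutation, with $j<K$ as large as possible subject to the ratio being at most $d$. Since $K=\Theta(\log n)$ and $d_0\le d\le n$, we have $j=\Theta(\log d)$.

The next $\lfloor j/2\rfloor$ stages take $\Omega(n\log d)$ rounds. After them, the ratio is still $\Omega(\delta^{-3j/2})=d^{\Omega(1)}$. ∎

### 3.5 Proof of Theorem 3: unit costs

As in [4, 7], we compare the best move with forward moves of the elements of an optimal permutation. The improvement comes from applying the comparison only to a prefix of that permutation.

*Proof.* Let $g\ge0$ be the largest gain available at the current permutation. Put $R_s=u([n])-u(S_s)$. By (2), moving an element $e\notin S_i$ to position $i+1$ gains at least $\sum_{s\ge i}u(e|S_s)-R_i$. Hence, for every element $e$ and every $i$,

$$\sum_{s\ge i}u(e|S_s)\le R_i+g. \tag{5}$$

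For $x>0$, let $T(x)=\min\{s:R_s\le x\}$, and define $T^*(x)$ in the same way for an optimal permutation. Then $\int_0^\infty T=\Phi$ and $\int_0^\infty T^*=\mathrm{OPT}$.

Take $i=T(8x)$, and sum (5) over the first $T^*(x)$ elements of the optimal permutation. By monotonicity and submodularity, their marginal utilities given $S_s$ sum to at least $R_s-x$. This exceeds $x$ for $s<T(2x)$, so

$$T(2x)-T(8x)\le T^*(x)\,(8+g/x).$$

The left side is also at most $n$. Integrate, using the bound $n$ for $x\le x_0$ and the displayed bound for $x>x_0$. Optimizing over $x_0$ gives

$$\tfrac38\Phi\le8\,\mathrm{OPT}+2\sqrt{n\,g\,\mathrm{OPT}} .$$

If $M=\Phi/\mathrm{OPT}\ge43$, it follows that $g/\mathrm{OPT}\ge M^2/(114n)$. So as long as $M\ge43$, the algorithm does not stop, and each round increases $1/M$ by at least $1/(114n)$. ∎

## A Appendix

### A.1 Proof of Fact 4

A set of size $i$ can be a prefix of a neighbor of $\sigma$ only if it contains the first $i-1$ entries of $\sigma$ or lies within the first $i+1$ entries. An order that ends in 2 pays $Z^5$ and can be ignored. Otherwise, for large $Z$, the priorities are first the triple $145$, then the triple $245$, then the value of the initial pair, and last the constant terms.

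From $\sigma_0=51324$ or $\sigma_1=15324$, bringing 4 into the first three positions leaves 2 last. This excludes $145$, $245$, $45$ and $34$.

From $\sigma_0$, the pairs $12$ and $23$ are also out of reach, so the best pair is $15$. The best triple is then $135$, followed by the set $1235$. The best first entry is 5 if $j\ge1$, and 1 if $j=0$. This gives $\sigma_0$ and $\sigma_1$, respectively.

From $\sigma_2$, $\sigma_3$ and $\sigma_4$, the triples $145$ and $245$ are out of reach. The four cases $\sigma_1,\dots,\sigma_4$ are therefore decided by the best reachable pair, and then by the first entry.

| From | Best pair | Neighbors with this pair | Best |
|---|---|---|---|
| $15324$ | $12$ | $12534,\ 21534$ | $21534$ |
| $21534$ | $23$ | $23154,\ 32154$ | $32154$ |
| $32154$ | $34$ | $34215,\ 43215$ | $43215$ |
| $43215$ | $45$ | $45321,\ 54321$ | $45321$ |

From $\sigma_5=45321$, creating $145$ leaves 2 last. The best remaining choice of prefixes is $4$, $45$, $245$, and $45231$ beats $45213$ because $\phi_j(2345)>\phi_j(1245)$.

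Finally, $\sigma_7=45123$ is the unique maximizer of $r_j$ over all orders, and it is a neighbor of $\sigma_6$. ∎

### A.2 The hypotheses of Lemma 7

When layer $i$ is treated, the higher layers and their sets $B_j$ have been deleted. The permutation consists of $S_{i+1},\dots,S_{h+2}$, which are now idle, followed by all other elements in non-decreasing cost order.

The points outside layer $i$ have weight $O(Y_{i-1})=O(Y_i/(PN^7))$, where $Y_{-1}=N$. The total cost of all elements is $O(\Gamma_1)$. Recall also that $h\ge14$, so $N^5=o(m)$ and $N^7=o(P)$.

**Layers $i\ge1$.** Take $\Gamma=\Gamma_i$.

(i) The set $J_i$ has cost $\Gamma_i$ and precedes $S_i\cup B_i$. In front of an element of $B_i$ there are only the lists $S_j$ with $j>i$, of total cost $O(\Gamma_i/P)$, and $O(m)$ elements of cost at most $2\Gamma_i/m$.

(ii) We have $c(S_i)=\Gamma_i/N^2$ and $c(B_i)=2N^2\Gamma_i/m=o(\Gamma_i/N^3)$.

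(iii) If $i<h+2$, the permutation begins with $S_{i+1}$, which costs $c(S_i)/P$. If $i=h+2$, then $\Gamma_i\le N^5/P<1/N$. So the elements of $J_i$ are the cheapest in the instance, and the permutation begins with $J_i$.

(iv) Each layer $j$ with $1\le j<i$ is covered by time $O(\Gamma_j)$, so it contributes $O(Y_j\Gamma_j)=O(Y_i\Gamma_i/N^7)$. Layer 0 and the core contribute $O(Y_0\Gamma_1)$, which is smaller. Both quantities are $o(Y_i\Gamma_i/N^6)$, as required.

For the condition on weight per unit cost, the core points give at most $N$. Layer 0 gives $O(Y_0N^2)$, and layer $j\ge1$ gives $O(Y_j/c(B_j))$. Now $Y_1/c(B_1)=Y_0P/2$, and $Y_j/c(B_j)$ grows by a factor $P^2N^7$ with each layer. So the condition holds.

**Layer 0.** Take $\Gamma=c(S_1)=mN^3$, and recall that $r=O(\log m)$.

(i) and (iii) The permutation begins with the idle list $S_1$, of cost $\Gamma$. In front of an element of $B_0$ there are only the lists $S_j$ with $j\ge1$ and $O(m)$ elements of cost at most $N^{-4}$. Their total cost is $O(\Gamma)$, and each of them costs at most $\Gamma/N$.

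(ii) By Lemma 6(a), $c(S_0)\le mN=\Gamma/N^2$ and $c(s_1)\ge1/N$, whereas $c(B_0)=N^{-2}$.

(iv) The core contributes $O(N\Gamma_1)=O(mN^6)$, whereas $Y_0c(S_0)/N^4\ge mPN^3$. Each element covers core weight at most $N$ per unit cost, whereas $Y_0/c(B_0)=PN^{10}$. ∎
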